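# On the number of co-occurrences needed to reject a latent discourse model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent discourse model of Arora et al. (2016), words are emitted log-linearly from a discourse vector that moves slowly and is uniformly distributed on a sphere. Khalife et al. (2021) found that several of its predictions fail on real corpora, but did not regard this as enough to reject the model. We determine, up to a factor $n^{o(1)}$, how much data a rejection takes in the worst case, for a vocabulary of size $n$. The data are independent pairs of adjacent words, the dimension and the word vectors are arbitrary, and the discourse is sufficiently slow. The alternative is any distribution at a fixed total variation distance from the hypothesis.

If the hypothesis bounds the pointwise mutual information (PMI) by $\beta\log n$, the answer is $n^{1+\min(\beta,1/2)+o(1)}$ pairs. Without a bound on PMI it is $n^{3/2+o(1)}$, although $O(n\log^4 n)$ pairs suffice to fit the model to constant accuracy. The upper bounds, which ignore computational cost, rest on a reduction of arbitrary word vectors to dimension $O(\log^3 n)$. The lower bound holds even for alternatives that are almost singular with respect to every such model.

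**Keywords:** Generative models, latent variable models, word embeddings, distribution testing, dimension reduction

## 1. Introduction

### Context and Motivations

Latent discourse models were introduced to explain why the PMI of two words should be close to a scalar product of word vectors. They have mostly been assessed by training embeddings and inspecting some of their properties. Khalife et al. (2021) exposed two weaknesses of this practice. A property may hold for reasons unrelated to the model, as they showed for the concentration of the partition function. A property may also fail, as the PMI relation does, without telling us whether to blame the model or the training method.

A goodness-of-fit test avoids both difficulties, because it asks whether *any* word vectors, in *any* dimension, account for the observed co-occurrences. We study how much data such a test needs.

### Previous Work

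The model of Arora et al. (2016) assigns a vector $v_w\in\mathbb R^d$ to each of $n$ words, and makes three assumptions.

- **Assumption 1** *The discourse $(c_t)$ is a stationary random walk whose marginal law is uniform on the unit sphere. Given the walk, the words are independent, and $w_t$ has law*
$$p(w\mid c_t)=\exp\langle v_w,c_t\rangle/Z_{c_t},\qquad Z_c=\sum_u\exp\langle v_u,c\rangle. \tag{1}$$

- **Assumption 2** *The word vectors are independent standard Gaussian vectors multiplied by random scalars of modulus at most a constant $\kappa$.*

- **Assumption 3** *With $\Delta=\max_{u,w}\|v_u-v_w\|$, the steps satisfy*
$$\mathbb E\big[\exp(\Delta\|c_{t+1}-c_t\|)\mid c_t\big]\le1+\epsilon_1 .$$

We do not impose Assumption 2, nor any concentration of $Z_c$. For this reason the actual scale $\Delta$ replaces the usual $\kappa\sqrt d$ in Assumption 3.

We know of no earlier analysis of the sample complexity of testing this model. Testing the single case where all $v_w=0$ takes order $n$ pairs (Paninski, 2008), and order $n^2$ pairs suffice for any hypothesis. For arbitrary mixtures of i.i.d. pairs, Bădescu and O'Donnell (2019) proved a lower bound of order $n$. Cai et al. (2023) test the hypothesis of a single topic.

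A standard method is to learn a candidate distribution in $\chi^2$ distance and then test it (Acharya et al., 2015). Since the model can be fitted from nearly $n$ pairs, one might expect this method to test it at the same cost. We show that no method does.

### Contributions

First, we show that dimension $O(\log^3n)$ is always enough. Word vectors of any norm can be projected to this dimension while every co-occurrence probability is preserved up to a small relative error and a small multiple of $n^{-2}$ (Theorem 3). It follows that the whole model has metric entropy $O(n\log^4n)$.

Second, we construct two tests. Fix a total variation distance $\varepsilon$, and let $\epsilon_1$ be at most a small multiple of $\varepsilon^2$. One test uses $O(n^{3/2}\log^2n)$ independent pairs. The other uses $O(Bn\log^4n)$ pairs when the hypothesis includes $\mathsf{PMI}\le\log B$.

Finally, we prove that the better of the two is optimal up to $n^{o(1)}$, for every $B=n^\beta$ and every $\varepsilon<1$. This gives our main result, Theorem 5. It also holds in a prescribed dimension $d\ge C\epsilon_1^{-3}\log^3n$, provided that the model is only claimed to hold up to an error $\epsilon_1>0$ in the sense of (2) below.

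## 2. Result on the Dimension of the Word Vectors

A *table* is a probability distribution $P=(P_e)$ on the $M=n(n+1)/2$ unordered pairs of words. Pairs $\{w,w\}$ are included and called *loops*. The associated symmetric matrix $p(w,w')$ is defined by $P_{\{w,w'\}}=2p(w,w')$ for $w\ne w'$ and $P_{\{w,w\}}=p(w,w)$. Its row sums are $p(w)$, and
$$\mathsf{PMI}(w,w')=\log\frac{p(w,w')}{p(w)p(w')}.$$

The table of a model is the law of $\{w_t,w_{t+1}\}$. A model is *static* if $c_{t+1}=c_t$. We write $\mathcal S_d$ for the tables of static models in dimension $d$, and $\mathcal S=\bigcup_d\mathcal S_d$. We compare tables in total variation ($\mathrm{TV}$) and in the stronger metric
$$\varrho(P,Q)=\max_e\left|\log\frac{P_e+1/M}{Q_e+1/M}\right|. \tag{2}$$
Note that $\mathrm{TV}\le e^\varrho-1$. Positive constants $C,c$ may change from line to line.

### 2.1 Preliminaries

We begin with two lemmata.

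**Lemma 1** *Under Assumptions 1 and 3, the table of a model is within $\varrho$-distance $\epsilon_1$ of the static table with the same word vectors.*

**Proof** Since $1/p(w\mid c)=\sum_u\exp\langle v_u-v_w,c\rangle$, the ratio $p(w\mid c')/p(w\mid c)$ lies between $e^{-\Delta\|c'-c\|}$ and $e^{\Delta\|c'-c\|}$. By Assumption 3 and Jensen's inequality, $\mathbb E[p(w\mid c_{t+1})\mid c_t]$ is within a factor $1+\epsilon_1$ of $p(w\mid c_t)$. Multiply by $p(w'\mid c_t)$ and take expectations. ■

**Lemma 2** *Let $f:S^{d-1}\to[0,1]$ have mean $\mu\ge e^{-\ell}$, with $\ell>1$. For a standard Gaussian $d\times k$ matrix $G$, put $X(G)=\mathbb E_u f(Gu/\|Gu\|)$, where $u$ is uniform on $S^{k-1}$. Then $\mathbb EX=\mu$, and for every integer $s$ with $1\le s\le k/\ell^2$,*
$$(\mathbb EX^s)^{1/s}\le\mu\exp\big(C\ell\sqrt{s/k}\big).$$

**Proof** See Appendix A. ■

### 2.2 Main Inequality

The principle that a random subspace samples even small subsets of the sphere accurately is due to Klartag and Regev (2011). A related Gaussian substitution appears in Ghazi et al. (2018). We apply this principle to the emission probabilities rather than to scalar products, so the norms of the word vectors play no role.

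**Theorem 3** *Let $0<\eta<1$, $P\in\mathcal S_d$ and $C\eta^{-3}\log^3n\le k\le d$. Projecting the word vectors on a suitable $k$-dimensional subspace gives a table $Q\in\mathcal S_k$ with $\varrho(P,Q)\le\eta$.*

**Proof** Let $f_e(c)$ be the probability of the pair $e$ given the discourse $c$. Apply Lemma 2 with $f=(f_e+1/M)/2$ and $\ell=\log(2M)$, so that $\mu=(P_e+1/M)/2$.

Let $E$ be the range of $G$, and let $Q$ be the table obtained by projecting on $E$. Given $E$, the vector $Gu/\|Gu\|$ is uniform on the unit sphere of $E$ for each fixed $u$. Hence
$$\bar X:=(Q_e+1/M)/2=\mathbb E[X(G)\mid E].$$
The same identity holds with $G$ replaced by any group of its columns.

Take $s=\lceil4\ell/\eta\rceil$. Lemma 2 and Jensen's inequality give $(\mathbb E\bar X^s)^{1/s}\le e^{\eta/2}\mu$. Therefore $\mathbb P(\bar X>e^\eta\mu)\le e^{-2\ell}$.

For the lower tail, form $R=\lfloor k/\lceil2\ell^2\rceil\rfloor$ disjoint groups of $\lceil2\ell^2\rceil$ columns. They give independent nonnegative variables $X_1,\dots,X_R$ with mean $\mu$ and second moment at most $C\mu^2$. For $x>0$,
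$$\mathbb Ee^{-xR\bar X}\le\prod_j\mathbb Ee^{-xX_j}\le\exp\big(R(-x\mu+Cx^2\mu^2)\big).$$
Thus $\mathbb P(\bar X<e^{-\eta}\mu)\le e^{-cR\eta^2}\le e^{-2\ell}$. A union bound over the $M$ pairs finishes the proof. ■

**Proposition 4** *Let $0<\eta<1$, and let $\mathcal H$ be a set of tables, each within $\varrho$-distance $\epsilon_1$ of an element of $\mathcal S$. There is a subset $\mathcal N\subset\mathcal H$ with*
$$\log|\mathcal N|\le C_\eta\, n\log^4n$$
*such that every table of $\mathcal H$ is within $\varrho$-distance $\eta+2\epsilon_1$ of $\mathcal N$.*

**Proof** By taking a maximal separated subset, it suffices to bound the size of a finite family in $\mathcal S$ with pairwise distances greater than $\eta$. We use the sampling argument of Dudley (1978).

Theorem 3 replaces this family by one in dimensions at most $k=O_\eta(\log^3n)$, with distances greater than $\eta/2$. At the cost of a factor $k$, assume that all its members have the same dimension $d\le k$.

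Draw $C_\eta M\log M$ uniform points $c_s$ on the sphere, and let $\hat P_e$ be the average of the $f_e(c_s)$. By the Chernoff bound, each model satisfies $\varrho(\hat P,P)\le\eta/8$ with probability at least $1/2$. Fix points for which this holds for at least half of the family, and keep that half.

Let $\gamma=\eta/16$, and let $T$ be the least multiple of $\gamma$ with $e^{-T}\le\gamma/(2M)$. The *signature* of a model is the list of signs of
$$\langle v_u-v_w,c_s\rangle-x,\qquad x\in\gamma\mathbb Z\cap[-T,T],$$
over all $u,w,s$. These are $O_\eta(n^5)$ affine functions of $nd$ variables, so there are at most $\exp(C_\eta nk\log n)$ signatures.

Take two models $p,p'$ with the same signature, and fix $w$ and $s$. If some $\langle v_u-v_w,c_s\rangle$ exceeds $T$, then $p(w\mid c_s)\le e^{-T}$. Otherwise
$$1/p'(w\mid c_s)\le e^\gamma/p(w\mid c_s)+ne^{-T}\le e^{2\gamma}/p(w\mid c_s).$$
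Hence $f_e(c_s)\le\max(e^{4\gamma}f_e'(c_s),\gamma/M)$, and the same holds with the models exchanged. It follows that $\varrho(\hat P,\hat P')\le\eta/4$ and $\varrho(P,P')\le\eta/2$. Distinct members therefore have distinct signatures. ■

## 3. Relation between PMI and the cost of a test

For $B\in[1,\infty]$, we consider two hypotheses.

- $\mathcal H_B$ consists of the tables with $\mathsf{PMI}\le\log B$ that are generated under Assumptions 1 and 3, in any dimension and with any word vectors.
- $\mathcal H_{B,d}$ consists of the tables with $\mathsf{PMI}\le\log B$ that are within $\varrho$-distance $\epsilon_1$ of an element of $\mathcal S_d$.

Proposition 4 applies to both, using Lemma 1 for the first.

A test of $\mathcal H$ receives independent pairs from an unknown table $P$. With probability at least $2/3$, it must accept if $P\in\mathcal H$ and reject if $\mathrm{TV}(P,\mathcal H)\ge\varepsilon$. Let $\mathsf N(\mathcal H)$ be the least number of pairs for which a test exists.

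**Theorem 5** *There is an absolute constant $c_0>0$ with the following property. Fix $\varepsilon\in(0,1)$, $0\le\epsilon_1\le c_0\varepsilon^2$ and $\beta\in(0,\infty]$, and let $B=n^\beta$. As $n\to\infty$,*
$$\mathsf N(\mathcal H_B)=n^{1+\min(\beta,1/2)+o(1)}. \tag{3}$$
*The same formula holds for $\mathcal H_{B,d}$ if $\epsilon_1>0$ and $d\ge C\epsilon_1^{-3}\log^3n$.*

The upper bound is proved in this section and the lower bound in Section 4.

### 3.1 Two tests

We may use a Poisson number of pairs, which changes the cost by at most a constant factor. The next lemma has the high-confidence rate of Diakonikolas et al. (2018) on the side of the alternative, together with tolerance in $\chi^2(P\|Q)=\sum_eP_e^2/Q_e-1$.

**Lemma 6** *Let $Q$ be a known table with all $Q_e\ge1/(4M)$, let $0<\varepsilon'<1$, and let $N\le M$. There is a check of $Q$, using $\mathrm{Poisson}(N)$ pairs from $P$, such that:*

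1. *if $\mathrm{TV}(P,Q)\ge\varepsilon'$, it passes with probability at most $\exp(-c\varepsilon'^4N^2/M)$;*
2. *if $\chi^2(P\|Q)\le\varepsilon'^2/8$, it fails with probability at most $CM/(\varepsilon'^4N^2)$.*

**Proof** See Appendix A. ■

**Proposition 7** *If $\epsilon_1\le c_0\varepsilon^2$, then for all $B$ and $d$ and all large $n$, both hypotheses satisfy*
$$\mathsf N(\mathcal H)\le C_\varepsilon\min\big(n^{3/2}\log^2n,\;Bn\log^4n\big).$$

**Proof** Take $\mathcal N$ from Proposition 4 with precision $c_0\varepsilon^2$, so that $\log|\mathcal N|\le h:=C_\varepsilon n\log^4n$.

Given a known table $\rho$ with all $\rho_e\ge1/(2M)$, write $\tilde P=(P+\rho)/2$. Samples from $\tilde P$ can be simulated. Put $\eta=6c_0\varepsilon^2$ and $\varepsilon'=\varepsilon/2$. Under the hypothesis, some $Q^*\in\mathcal N$ satisfies
$$e^{-\eta}\le\tilde P_e/\tilde Q^*_e\le e^\eta\quad\text{for all }e. \tag{4}$$
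Under the alternative, $\mathrm{TV}(\tilde P,\tilde Q)\ge\varepsilon'$ for all $Q\in\mathcal N$.

*First test.* Let $\rho$ be uniform and $N=C_\varepsilon\sqrt{Mh}$. Check every $\tilde Q$ on the same sample, and accept if one check passes. Under the hypothesis, (4) gives $\chi^2(\tilde P\|\tilde Q^*)\le e^\eta-1\le\varepsilon'^2/8$, so $\tilde Q^*$ passes with high probability. Under the alternative, Lemma 6 and a union bound show that all checks fail with high probability.

*Second test.* Let $\hat\pi$ be the average of the uniform law on words and the empirical word frequencies in $Cn\log n$ pairs. By the Chernoff bound, $p(w)\le4\hat\pi(w)$ for all $w$ with high probability. Let $\rho$ be the average of the uniform table and the table of $\hat\pi\otimes\hat\pi$. Under the hypothesis $P\le32B\rho$, so that $\tilde P/\tilde Q\le33B$ for every table $Q$.

For $Q,Q'\in\mathcal N$, let $A(Q,Q')=\{e:\tilde Q'_e>e^{5\eta}\tilde Q_e\}$. Let $\hat P$ be the empirical table of $N$ fresh samples from $\tilde P$. By Bernstein's inequality, with high probability all these sets satisfy
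$$e^{-\eta}\tilde P(A)-\delta\le\hat P(A)\le e^\eta\tilde P(A)+\delta,\qquad\delta=Ch/(\eta N).$$
Select $Q\in\mathcal N$ such that $\hat P(A)\le e^{2\eta}\tilde Q(A)+\delta$ for all sets $A=A(Q,Q')$, and reject if there is none.

Under the hypothesis, $Q^*$ qualifies. For the selected $Q$ and $A=A(Q,Q^*)$, we have $\tilde Q(A)\le e^{-4\eta}\tilde P(A)$ by (4). Combining these inequalities gives $\tilde P(A)\le C\delta/\eta$. Outside $A$ we have $\tilde P\le e^{6\eta}\tilde Q$. Thus
$$\chi^2(\tilde P\|\tilde Q)\le e^{6\eta}-1+CB\delta/\eta\le\varepsilon'^2/8$$
if $c_0$ is small and $N=C_\varepsilon Bh$.

Finish by checking $\tilde Q$ on $C_\varepsilon n$ fresh samples. By Lemma 6, the result is correct with probability at least $0.9$ under both the hypothesis and the alternative. ■

### 3.2 Discussion

*Fitting is easier than rejecting.* The minimum distance estimator of Yatracos (1985), applied to $\mathcal N$, estimates any $P\in\mathcal H_\infty$ within total variation $O(\eta+\epsilon_1)$ from $O_\eta(n\log^4n)$ pairs. By Theorem 5, testing the model costs a further factor $n^{1/2+o(1)}$.

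*The role of Assumption 2.* Suppose that $\|v_w\|\le\kappa\sqrt d$ for all $w$, and let $\bar v$ be the mean word vector. We have $\mathbb Ee^{\langle x,c\rangle}\le e^{\|x\|^2/2d}$, and Jensen's inequality gives
$$p(w\mid c)\le n^{-1}e^{\langle v_w-\bar v,c\rangle},\qquad p(w)\ge1/\mathbb E[1/p(w\mid c)]\ge e^{-2\kappa^2}/n.$$
Hence $\mathsf{PMI}\le12\kappa^2+\epsilon_1$, which is the regime of nearly linear cost. Khalife et al. (2021) observe empirical PMI values near $15$ on a vocabulary with $\frac12\log n\approx5.5$. A hypothesis that admits such values is well past the transition in (3).

## 4. Relation with sparse random multigraphs

We now prove the lower bound. View the sample as a multigraph on the vocabulary. A table supported on a small random set of pairs is far from every model, and it is betrayed by repeated edges. We build a model in which hidden groups of words account for these repetitions, and for every small pattern that they form.

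Matching moments is a classical route to lower bounds for symmetric properties (Valiant, 2011). Here the pairs share words, and the model does not let us choose its entries freely. We therefore match the expected numbers of connected components of each shape.

### 4.1 Preliminaries

Fix $r\ge2$, $D=r+1$ and $q\ge e^D$. Let $\Theta$ be the set of symmetric $D\times D$ matrices with $\theta_{ii}=q$ and $1<\theta_{ij}<2$ for $i\ne j$. For $\theta\in\Theta$, the matrix $(\log\theta_{ij})$ is diagonally dominant, so it is the covariance of a centered Gaussian vector $g$. For a real number $\alpha$, put
$$Y_i=e^{g_i}/\sqrt q,\qquad U_i(\theta)=\mathbb E\big[Y_i^2(Y_1+\dots+Y_D)^\alpha\big].$$
Then $\mathbb EY_i=1$ and $\mathbb EY_iY_j=\theta_{ij}$. Set $u_i(\theta)=C_0-U_i(\theta)$, where $C_0=1+\sup_{i,\theta}U_i(\theta)$.

Let $\mathcal G$ be the set of isomorphism classes of connected multigraphs with between $1$ and $r$ edges, loops included. For $H\in\mathcal G$, define a polynomial in the variables $(\theta_{ij})_{i<j}$ and $u\in\mathbb R^D$ by
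$$F_H(\theta,u)=\sum_{\iota:V(H)\to[D]}\ \prod_{\text{edges }xy,\ x\ne y}\theta_{\iota(x)\iota(y)}\prod_{\text{loops }xx}u_{\iota(x)}.$$

Densities of connected graphs can be varied independently (Erdős et al., 1979). We need this at a point where $u$ is tied to $\theta$, since in (1) the probability of a loop is not a free parameter.

**Lemma 8** *One can choose $q$ so that the following holds for all but finitely many $\alpha\in(0,1)$. There are $\theta^1,\dots,\theta^J\in\Theta$ such that the map*
$$\Phi\big((\theta^j,u^j)_{j\le J}\big)=\Big(\sum_{j}F_H(\theta^j,u^j)\Big)_{H\in\mathcal G}$$
*has a surjective differential at $z_0=(\theta^j,u(\theta^j))_{j\le J}$.*

**Proof** We first show that the monomials of degree at most $r$ in $(\theta_{ij})_{i<j}$ and $U_1,\dots,U_D$ are linearly independent functions on $\Theta$. Start with $\alpha=r$. From
$$\mathbb E\prod_jY_j^{n_j}=\prod_jq^{\binom{n_j}2}\prod_{j<l}\theta_{jl}^{n_jn_l}$$
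we obtain, as $q\to\infty$,
$$U_i=q^{\binom{r+2}2}+rq^{\binom{r+1}2}\big(L_i+O(1/q)\big),\qquad L_i=\sum_{j\ne i}\theta_{ij}^{r+1}.$$
The monomials $\theta^xL^y$ of degree at most $r$ are linearly independent. Indeed, the exponents modulo $r+1$ determine $x$, and the $L_i$ are independent linear forms in the $\theta_{ij}^{r+1}$ because $D\ge3$.

Linear independence survives small perturbations and invertible affine changes of the $U_i$. It therefore holds at $\alpha=r$ for some large $q$, which we fix. It is witnessed by a nonzero determinant of values at finitely many points of $\Theta$. This determinant is an entire function of $\alpha$, so it has finitely many zeros in $(0,1)$. Take any other $\alpha$.

Suppose that the gradient of $F=\sum_Ha_HF_H$ vanishes at $(\theta,u(\theta))$ for all $\theta\in\Theta$. Its components are polynomials of degree less than $r$, so they vanish identically and $F$ is constant.

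If $a\ne0$, choose $H$ with $a_H\ne0$ and with the most vertices. An injective map $V(H)\to[D]$ produces a nonconstant monomial involving $|V(H)|$ indices. Any $H'$ with $a_{H'}\ne0$ can produce this monomial only through an injective map, and then $H'\cong H$. Its coefficient in $F$ is thus nonzero, a contradiction.

The columns of the Jacobians of $(F_H)_H$ at the points $(\theta,u(\theta))$ therefore span $\mathbb R^{\mathcal G}$. Finitely many of these points suffice. ■

Fix such an $\alpha$ in $(0,1/2)$. Let $K$ be a multiple of $JD$, with $K\to\infty$ and $m=n/K\to\infty$. Divide the words into $K$ *classes* of size $\lfloor m\rfloor$ or $\lceil m\rceil$. Group the classes into *blocks* of $D$ classes, numbered $1,\dots,D$ within each block. Assign each of $\theta^1,\dots,\theta^J$ to equally many blocks. Put
$$B_0=K^{1/(\alpha+3/2)},\qquad b=B_0/K.$$
Then $b\to0$ and $B_0^2/K\to\infty$.

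**Lemma 9** *There are numbers $A\to1$ and $0<\nu\to0$ such that, in every dimension large enough in terms of $n$, some static model satisfies the following, uniformly over the words. For $w,w'$ in different blocks,*
$$n^2p(w,w')=A+o(b).$$
*For $w,w'$ in classes $i,j$ of the same block, with matrix $\theta$,*
$$n^2p(w,w')=B_0(\theta_{ij}+o(1)),\qquad n^2p(w,w)=B_0\big(q-\nu U_i(\theta)+o(\nu)\big).$$

**Proof** See Appendix A. ■

The last lemma is a joint version of the Poisson approximation of small components, which goes back to Barbour (1982).

**Lemma 10** *Let $\Gamma$ be a random multigraph with independent multiplicities $\Gamma_e$, such that $\sum_{e\ni w}\mathbb P(\Gamma_e>0)\le t\le1/2$ for every vertex $w$. Let $N_H$ count its components isomorphic to $H$. Then $(N_H)_{H\in\mathcal G}$ is within total variation $C_rt$ of a vector of independent Poisson variables with the same means $\Lambda_H$.*

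**Proof** Let $\omega_j(e)=\mathbb P(\Gamma_e=j)/\mathbb P(\Gamma_e=0)$. For a copy $S$ of $H$ on the vertex set, let $\omega(S)$ be the product of the weights $\omega_j(e)$ over its pairs $e$, with $j$ the multiplicity of $e$ in $S$. Let $I_S$ indicate that no edge of $\Gamma$ touches $V(S)$, and put $A_H=\sum_S\omega(S)I_S$.

Adding $S$ to a multigraph with $I_S=1$ multiplies its probability by $\omega(S)$. It increases $N_H$ by one and leaves the other counts unchanged. So, for the vector $\mathbf N$ of counts and bounded $f$,
$$\mathbb E[N_Hf(\mathbf N)]=\mathbb E[A_Hf(\mathbf N+e_H)],\qquad\text{and in particular }\Lambda_H=\mathbb EA_H. \tag{5}$$

For a function $h$ with values in $[0,1]$, the Stein equation
$$\Lambda f(j+1)-jf(j)=h(j)-\mathbb Eh(\mathrm{Poisson}(\Lambda))$$
has a solution with $|f|\le\Lambda^{-1/2}$ (Barbour et al., 1992, Lemma 1.1.1). Use it in coordinate $H$, with the other coordinates as parameters. By (5), replacing $N_H$ by an independent Poisson variable costs at most $(\operatorname{Var}A_H/\Lambda_H)^{1/2}$ in total variation. Coordinates with $\Lambda_H=0$ cost nothing.

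Summing along a spanning tree shows that the copies through a given vertex have total weight $O(t)$. If $S,S'$ share a vertex, then $\operatorname{Cov}(I_S,I_{S'})\le\mathbb P(I_S=0)=O(t)$. Otherwise the covariance is at most the sum of $\mathbb P(\Gamma_e>0)$ over the pairs joining them. Hence
$$\operatorname{Var}A_H\le C_rt^2\sum_S\omega(S)\le C_rt^2\Lambda_H,$$
where we used $\mathbb EI_S\ge2^{-D}$. Replace the coordinates one at a time. ■

### 4.2 Proof of the lower bound

Fix $0<\beta'<\min(\beta,1/2)$ and $0<\gamma<1$. Let $t=n^{-\gamma}$, and take $r\ge2$ with $(r+1)\gamma>1$. Choose $\alpha<1/2$ allowed by Lemma 8 and so close to $1/2$ that $2\beta'/(\alpha+3/2)<\beta$. Let $K\sim n^{2\beta'}$.

The table $P$ of Lemma 9 has $p(w)\sim1/n$ and $\mathsf{PMI}\le\log B_0+O(1)$, so $P\in\mathcal H_B$ for large $n$. Under the conditions of Theorem 5, it also belongs to $\mathcal H_{B,d}$, by Theorem 3. The proof has four steps:

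- split a sample from $P$ into a symmetric background and a sparse residual;
- define an alternative with the same background;
- tune it so that the two residuals look alike;
- show that the alternative is far from the hypothesis.

**Step 1.** Draw $\mathrm{Poisson}(N)$ pairs from $P$, so that the counts are independent with means $NP_e$. Let $\lambda$ be the smallest of these means over pairs joining different blocks. Choose $N$ so that $\tau:=\lambda B_0$ equals $t/m$. Then $\lambda\sim N/M$ and
$$N\sim\frac{tn}{2b}=\tfrac12\,n^{1-\gamma}K^{(\alpha+1/2)/(\alpha+3/2)}. \tag{6}$$
Put $\lambda_0=Nn^{-2}B_0(q-\nu C_0)$ and $\tau'=Nn^{-2}B_0\nu=o(\tau)$.

The *background* has independent Poisson counts, with mean $\lambda$ on each pair of distinct words and $\lambda_0$ on each loop. By Lemma 9, the sample is the sum of the background and an independent *residual* $\Gamma$. The residual has independent Poisson counts with means
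$$\tau(\theta_{ij}+o(1))\ \text{within blocks},\qquad o(\tau/K)\ \text{between blocks},\qquad\tau'(u_i(\theta)+o(1))\ \text{on loops}.$$

**Step 2.** Let $\delta=(1-\varepsilon)/14$, and let $\xi_e$ be independent copies of $\delta^{-1}\mathrm{Poisson}(\delta)$. Let $z$ range over a small compact neighborhood of $z_0$. It assigns positive parameters $(\theta^*,u^*)$ to each block, with $\theta^*_{ii}=q$. Give a loop in class $i$ the intensity $\lambda_0+\tau'u_i^*$. Give a pair $e$ of distinct words in classes $i,j$ the intensity
$$\lambda\xi_e+\lambda(1-e^{-\lambda/\delta})+\tau\theta^*_{ij}\mathbf 1\{e\text{ lies within a block}\}.$$
The total intensity is $N(1+o(1))$ with high probability. Normalizing defines a random table $P^*$.

Draw Poisson counts with these intensities. Its generating function shows that a $\mathrm{Poisson}(\lambda\xi_e)$ variable has the law of $\sum_{j\ge1}jV_j$, where the $V_j$ are independent Poisson variables with means $\delta e^{-\lambda/\delta}(\lambda/\delta)^j/j!$. The mean of $V_1$ and the second term of the intensity add up to $\lambda$.

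After averaging over $\xi$, this sample is therefore the sum of the same background and an independent residual $\Gamma^*$. The multiplicities of $\Gamma^*$ are independent.

**Step 3.** For $j\ge2$ we have $\lambda^j\le\tau^j/B_0^2=o(\tau^j/K)$. Hence, for $1\le j\le r+1$, the weights of both residuals satisfy
$$j!\,\omega_j(e)=\begin{cases}\tau^j(\theta_e^{\,j}+o(1))&\text{within a block},\\ o(\tau^j/K)&\text{between blocks},\\ \tau'^j(u_e^{\,j}+o(1))&\text{on a loop}.\end{cases} \tag{7}$$
Here $\theta_e,u_e$ are the relevant coordinates of $z_0$ for $\Gamma$ and of $z$ for $\Gamma^*$, and the errors are uniform in $z$. The probabilities of having multiplicity at least $j$ obey bounds of the same orders. Since $m\tau=t$, Lemma 10 applies with $O(t)$ in place of $t$.

A component with more than $r$ edges contains a connected submultigraph with exactly $r+1$ edges. Summing along a spanning tree, the expected number of these is $O(nt^{r+1})=o(1)$. With high probability, all nontrivial components of both residuals thus belong to $\mathcal G$.

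Let $H\in\mathcal G$ have $v$ vertices, $l$ ordinary edges and $l'$ loops. By (5), $\Lambda_H=(1-O(t))\sum_S\omega(S)$. By (7), the copies lying within one block contribute $s_H(\Phi_H+o(1))$, where $s_H$ is a fixed positive multiple of $Km^v\tau^l\tau'^{l'}$.

The other copies contribute $o(s_H)$. Indeed, when we sum along a spanning tree, a step of multiplicity $j$ gives a factor $O(m\tau^j)$. At least one step changes block, and it gives $n\cdot o(\tau^j/K)=o(m\tau^j)$. Each remaining pair gives $O(\tau^j)$, or $O(\tau'^j)$ for a loop. Consequently
$$\Lambda_H/s_H\to\Phi_H(z_0),\qquad\Lambda^*_H(z)/s_H\to\Phi_H(z)\ \text{ uniformly in }z.$$

By Lemma 8, $\Phi$ has a continuous right inverse $y\mapsto z(y)$ on a small closed ball centered at $\Phi(z_0)$, with values near $z_0$. For large $n$, the continuous map
$$y\mapsto y+\big((\Lambda_H-\Lambda_H^*(z(y)))/s_H\big)_{H\in\mathcal G}$$
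sends this ball into itself. Brouwer's theorem gives a point $z$ with $\Lambda_H^*(z)=\Lambda_H$ for every $H\in\mathcal G$. We fix it.

By Lemma 10, the two residuals can now be coupled to be isomorphic with probability $1-o(1)$. Relabel the words by a uniformly random permutation. This preserves the hypothesis and the law of the background, so the two samples are then at total variation distance $o(1)$.

**Step 4.** Proposition 4 gives a net of the hypothesis with $\varrho$-radius $1$ and size $\exp(O(n\log^4n))$. For $Q$ in this net, let $L$ be the set of pairs of distinct words with $Q_e\le1/(\delta M)$, so that $|L|\ge(1-\delta)M-n$. Let $L^+=\{e\in L:\xi_e>0\}$. By the Chernoff and Hoeffding bounds, with probability $1-e^{-c_\delta M}$,
$$\sum_{e\in L}\xi_e\ge(1-2\delta)M,\qquad Q(L^+)\le2\delta,\qquad|L^+|\le2\delta M.$$
With high probability this holds for the whole net. Then $P^*(L^+)\ge1-3\delta$ for large $n$, while every table within $\varrho$-distance $1$ of $Q$ gives $L^+$ mass at most $4e\delta\le11\delta$. So $P^*$ is at distance at least $1-14\delta=\varepsilon$ from the hypothesis.

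Given the table, each sample consists of i.i.d. pairs, and there are at least $N/2$ of them with high probability. A test using at most $N/2$ pairs would distinguish the two samples with advantage $1/3-o(1)$, contradicting Step 3. Finally, let $\beta'\uparrow\min(\beta,1/2)$, $\gamma\downarrow0$ and $\alpha\uparrow1/2$ in (6). Together with Proposition 7, this proves Theorem 5. ■

## 5. Conclusion

The latent discourse hypothesis can be tested without a prior on the word vectors, a choice of dimension, or a training method. This takes $n^{3/2+o(1)}$ independent pairs, which is far fewer than the number of entries in the co-occurrence matrix and far more than fitting the model requires. The extra cost is governed by the largest PMI that the hypothesis allows, and stops growing when this reaches $\frac12\log n$.

These are worst-case statements. They do not decide whether a given language follows the model, and a particular violation may be visible much sooner.

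Three questions remain open. Our tests search an exponentially large net, and we do not know whether polynomial-time tests reach the same rates. Our lower bound in low dimension uses the tolerance $\epsilon_1>0$, so the exact low-dimensional model might be cheaper to test. Finally, we have only considered independent pairs, and a test that reads longer passages might need less data.

## Appendix A: Proofs of technical lemmata

**Proof of Lemma 2** For each $u$, the vector $Gu/\|Gu\|$ is uniform on the sphere, which gives the mean.

We use the following inequality (Chen et al., 2015, Theorem 1). If $x_1,\dots,x_s$ are jointly Gaussian, each is standard, and their joint covariance is at most $pI$, then
$$\mathbb E\prod_if_i(x_i)\le\prod_i(\mathbb Ef_i(x_i)^p)^{1/p}$$
for nonnegative functions $f_i$.

Let $U$ have independent columns $u_1,\dots,u_s$, uniform on $S^{k-1}$. Given $U$, apply the inequality to $x_i=Gu_i$ with $p=\|U\|^2\ge1$. Since $0\le f\le1$,
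$$\mathbb EX^s\le\mathbb E\mu^{s/\|U\|^2}\le\mu^s\,\mathbb E\exp\big(2s\ell(\|U\|-1)\big).$$

A standard Gaussian $k\times s$ matrix has expected norm at most $\sqrt k+\sqrt s$, and its columns have expected length at least $\sqrt{k-1}$. Conditioning on the directions of the columns gives $\mathbb E\|U\|\le1+C\sqrt{s/k}$. The norm is a $1$-Lipschitz function on a product of spheres, so it is subgaussian with variance parameter $C/k$. Hence
$$\mathbb EX^s\le\mu^s\exp\big(Cs\ell\sqrt{s/k}+Cs^2\ell^2/k\big).$$
The claim follows because $s\ell^2\le k$. ■

**Proof of Lemma 6** Let $X_e\sim\mathrm{Poisson}(NP_e)$ be the counts. Put $\lambda=N/(4M)$, $a_e=1/(4MQ_e)\le1$, $x_e=\lambda P_e/Q_e$ and $\psi(x)=e^{-x}-1+x$. Define
$$T=\sum_ef_e(X_e),\qquad f_e(j)=Q_e\big[(1-a_e)^j-1+a_ej\big].$$
Then $\mathbb ET=\sum_eQ_e\psi(x_e)$. We have $0\le\psi''\le1$ on $[0,\infty)$ and $\psi''\ge1/2$ on $[0,\lambda]$. Expanding around $\lambda$, and using Cauchy–Schwarz for the lower bound,
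$$\psi(\lambda)+\tfrac14\lambda^2\,\mathrm{TV}(P,Q)^2\le\mathbb ET\le\psi(\lambda)+\tfrac12\lambda^2\chi^2(P\|Q). \tag{8}$$

The increment $\partial f_e(j)=f_e(j+1)-f_e(j)=(1-(1-a_e)^j)/(4M)$ is nonnegative and nondecreasing. Since $x(1-e^{-x})\le2\psi(x)$,
$$v:=\sum_eNP_e\,\mathbb E(\partial f_e)^2\le\frac1{4M}\sum_eQ_ex_e(1-e^{-x_e})\le\frac{\mathbb ET}{2M}.$$
The Poisson Poincaré inequality gives $\operatorname{Var}T\le v$.

For a function $F$ of a Poisson variable with mean $a$, Wu (2000) proved
$$\operatorname{Ent}(e^F)\le a\,\mathbb E\big[e^F(\partial F\,e^{\partial F}-e^{\partial F}+1)\big].$$
Take $F=-sf_e$ with $s>0$. The right side is at most
$$\tfrac12as^2\,\mathbb E[e^F(\partial f_e)^2]\le\tfrac12as^2\,\mathbb Ee^F\,\mathbb E(\partial f_e)^2,$$
because one factor is nonincreasing and the other nondecreasing. Herbst's argument and independence give $\mathbb P(T\le\mathbb ET-y)\le e^{-y^2/2v}$ for $y>0$.

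The check passes when $T\le T_0:=\psi(\lambda)+\lambda^2\varepsilon'^2/8$. In the first case, (8) gives $\mathbb ET\ge T_0+\lambda^2\varepsilon'^2/8$. The function $(y-T_0)^2/y$ increases for $y>T_0$, so the probability of passing is at most $\exp(-M\lambda^2\varepsilon'^4/64)$. In the second case, $\mathbb ET\le T_0-\lambda^2\varepsilon'^2/16$, and Chebyshev's inequality bounds the probability of failing by $128/(M\lambda^2\varepsilon'^4)$. ■

**Proof of Lemma 9** It suffices to construct centered, jointly Gaussian logits. Indeed, any fixed number of coordinates of $\sqrt d\,c$ converge to independent standard Gaussians as $d\to\infty$, and the entries of the table are expectations of bounded continuous functions of the logits.

Let $\sigma^2=\log B_0$ and $\phi(x)=(1+x)^{-2}$. Independently for each block, draw $G\sim\mathcal N(0,\sigma^2)$ and an independent vector $g$ as in Section 4.1. With $m_i$ the size of class $i$ of the block, put
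$$X_i=e^{G-\sigma^2/2}Y_i,\qquad x=\frac1n\sum_{i\le D}m_iX_i,\qquad a_i=\mathbb E[X_i\phi(x)].$$
Then $\mathbb EX_i=1$, $\mathbb EX_iX_j=B_0\theta_{ij}$ and $\mathbb E[X_ix]=O(b)$. It follows that $1-O(b)\le a_i\le1$.

Let $\zeta_i\sim\mathcal N(0,-2\log a_i)$ be independent, and give every word of class $i$ the logit $G+g_i+\zeta_i$. Put $X_i'=X_ie^{\zeta_i}$, and define $x'$ from $X'$ as $x$ was defined from $X$. Since $\mathbb Ee^{\zeta_i}=1/a_i$ and $\mathbb E(e^{\zeta_i}-1)^2=O(b)$,
$$\mathbb E[X_i'\phi(x')]=\mathbb E[X_i'\phi(x)]+O(b^{3/2})=1+O(b^{3/2}). \tag{9}$$

For two words in classes $i,j$, the quantity $n^2p(w,w')$ is the expectation of $X_i'X_j'/W_0^2$, where $W_0$ is the sum of $x'$ over all blocks. Let $W$ be the same sum without the one or two blocks that contain the words. Then $\mathbb EW=1+O(b)$, and the second moments of its independent nonnegative terms sum to $O(b)$. Hence $\mathbb E|W-1|=O(\sqrt b)$ and $\mathbb P(W<1/2)\le e^{-c/b}$. The integrand is $O(K^2)$, so replacing $W$ by $\bar W=\max(W,1/2)$ causes an error $o(b^2)$.

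*Different blocks.* Denote their contributions by $x',y'$. We have $(\bar W+x'+y')^{-2}=\bar W^{-2}\phi((x'+y')/\bar W)$, and $|\phi'|\le2$ gives
$$\big|\phi((x'+y')/\bar W)-\phi(x')\phi(y')\big|\le4(x'+y')|\bar W-1|+2x'y'.$$
By independence and (9), $n^2p(w,w')=\mathbb E\bar W^{-2}+O(b^{3/2})$. Moreover, $\mathbb E\bar W^{-2}$ differs by $O(1/K)=o(b)$ from $A:=\mathbb E\max(W_0,1/2)^{-2}$, and $A\to1$.

*The same block.* Let $\zeta=\max_l|\zeta_l|$ over the block. The ratio of $X_i'X_j'(\bar W+x')^{-2}$ to $X_iX_j\phi(x)$ lies between $e^{-4\zeta}\min(1,\bar W^{-2})$ and $e^{4\zeta}\max(1,\bar W^{-2})$. These bounds are independent of $(X_l)$ and have means $1+O(\sqrt b)$. Tilting the law of $G$ by $e^{2G}$ then gives
$$n^2p(w,w')=(1+O(\sqrt b))\,B_0\,\mathbb E\big[Y_iY_j\phi(e^VS_n)\big],\qquad S_n=\sum_l\frac{m_l}mY_l.$$
Here $V$ is independent of $Y$, and is Gaussian with variance $\sigma^2$ and mean $\frac32\sigma^2-\log K=-\alpha\sigma^2$. Its density is
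$$\nu_0\,e^{-\alpha y-y^2/2\sigma^2},\qquad\nu_0=\frac{e^{-\alpha^2\sigma^2/2}}{\sigma\sqrt{2\pi}}.$$
Since $0<\alpha<1$, the integral $c_\alpha=\int(1-\phi(e^y))e^{-\alpha y}\,dy$ is finite. By dominated convergence,
$$\mathbb E\big[Y_iY_j\phi(e^VS_n)\big]=\theta_{ij}-c_\alpha\nu_0\,\mathbb E\big[Y_iY_j(Y_1+\dots+Y_D)^\alpha\big]+o(\nu_0).$$
Set $\nu=c_\alpha\nu_0$. We have $\sqrt b=e^{-(\alpha+1/2)\sigma^2/2}=o(\nu)$, and both remaining estimates follow. ■
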